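# On Mann Iterations with Independent Step Sizes for a System of Variational Inclusions at Critical Coupling

Claude

*Autonomous unpublished manuscript*

We study the Mann iteration with summable errors for systems of variational inclusions in Hilbert spaces, where each inclusion has its own step sizes. We assume that the resolvent mapping of the system has an irreducible Lipschitz matrix of spectral radius one, so that the contraction principle no longer applies. For two inclusions and step sizes bounded away from one, the iteration converges weakly to a solution for every solvable system of this class if and only if an explicit series diverges. The partial sums of this series determine the worst error-free residual up to constant factors. The sufficient condition and the upper estimate extend to any finite number of inclusions, and the converse extends to cyclically coupled systems.

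## 1. Introduction

Systems of variational inclusions with generalized monotone operators were treated by the resolvent technique by Fang et al. [2], Jin [3], and Liu et al. [4]. Liu, Ume, and Kang [1] reduced a system of two inclusions to a fixed point problem for a mapping $T=(T_1,T_2)$ satisfying

$$
\begin{aligned}
\|T_1(x,y)-T_1(x',y')\|&\le K_1\|x-x'\|+V_1\|y-y'\|,\\
\|T_2(x,y)-T_2(x',y')\|&\le V_2\|x-x'\|+K_2\|y-y'\|.
\end{aligned}\tag{1.1}
$$

Their main result [1, Theorem 4.4] gives a unique solution when $K_1,K_2<1$ and $V_1V_2<(1-K_1)(1-K_2)$. It also gives convergence of the Mann iteration with step sizes $\sigma_n,\delta_n$ for the two components, provided that

$$
\sup_n\max\{1-(1-K_1)\sigma_n+V_2\delta_n,\ 1-(1-K_2)\delta_n+V_1\sigma_n\}<1.\tag{1.2}
$$

This forces both step sizes to stay away from zero. Under the strict coupling inequality, however, $T$ is a contraction in the sense of Perov [5], and the theory of asynchronous iterations, as in Tsitsiklis [6], shows that divergent step size sums suffice. The difficult case is the critical one, $V_1V_2=(1-K_1)(1-K_2)$, in which $T$ is only nonexpansive in a weighted norm.

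For a nonexpansive mapping with a fixed point and a single step size sequence, Groetsch [7] and Reich [8] identified the convergence condition $\sum\sigma_n(1-\sigma_n)=\infty$. Cominetti et al. [9] obtained the corresponding residual estimate in normed spaces by a probabilistic argument. The results known to us for different step sizes require special schedules:

- Tseng et al. [10] assumed bounded gaps between updates, and Abounadi et al. [11] assumed comparable update frequencies, both in finite dimensions.
- Chow et al. [12] used cyclic sweeps with diminishing steps.
- Chandak [13] treated two finite-dimensional blocks with noise, using power-law steps with $\delta_n/\sigma_n\to0$ and $\delta_n^2\le\sigma_n^3$. Sarkar and Aggarwal [14] used rotations to bound from below the residual of the slow iteration in that setting.

These papers allow mappings that need not satisfy (1.1) with critical constants, but they do not decide which pairs of step size sequences give convergence.

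In this paper we decide that question for the class (1.1), with $K_i<1$, $V_i>0$, and step sizes bounded away from one. In the critical case, weak convergence to a solution holds for all solvable systems exactly when

$$
\sum_{n=0}^\infty\Big[\sigma_n(1-\sigma_n)\psi_{n+1}\varphi_n^2+\delta_n(1-\delta_n)(1-\psi_{n+1})(1-\varphi_n)^2\Big]=\infty.\tag{1.3}
$$

Here $\varphi_n,\psi_n\in[0,1]$ are computed by (3.9) from $K_1,K_2$ and from the past and future step sizes, respectively. For $\sigma_n=\delta_n$, condition (1.3) is that of Groetsch and Reich. In general it does not follow from imposing their condition on each sequence, and $\sum\min\{\sigma_n,\delta_n\}=\infty$ is neither necessary nor sufficient. We also find the order of the worst residual for each such schedule, and show that the coupling inequality cannot be relaxed further.

Our proof weights the usual Hilbert space identity by absolute probability sequences. These go back to Kolmogorov and Blackwell [15] and were used for distributed fixed point algorithms by Li and Feng [16]. The new step is a comparison of the nonlinear residuals with one linear recursion, with an error bound independent of the step sizes.

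Section 2 collects definitions and known lemmas. Section 3 analyzes the iteration for critical Lipschitz matrices. Section 4 applies the results to variational inclusions and contains the main theorems.

## 2. Preliminaries and Lemmas

Let $m\ge2$, let $H_1,\dots,H_m$ be real Hilbert spaces, and put $X=H_1\times\dots\times H_m$. For $x\in X$ write

$$
|x|=(\|x_1\|,\dots,\|x_m\|)^{\mathsf T},\qquad \|x\|_\infty=\max_i\|x_i\|.
$$

The same notation is used for $X=\mathbb R^m$. Squares and inequalities in $\mathbb R^m$ are componentwise, and $\mathbf 1=(1,\dots,1)^{\mathsf T}$.

**Definition 2.1** (see [1, 2]). Let $H$ be a real Hilbert space, $\eta:H\times H\to H$, and $h:H\to H$. An operator $M:H\to2^H$ is

1. *$\eta$-monotone* if $\langle u-v,\eta(x,y)\rangle\ge0$ whenever $u\in M(x)$ and $v\in M(y)$;
2. *strictly $\eta$-monotone* if, in addition, the inequality is strict for $x\ne y$;
3. *$H_{h,\eta}$-monotone* if it is $\eta$-monotone and $(h+\rho M)(H)=H$ for all $\rho>0$.

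Suppose that $h$ is $\eta$-monotone, $M$ is $H_{h,\eta}$-monotone, and one of them is strictly $\eta$-monotone. Then $J^{h,\eta}_{M,\rho}=(h+\rho M)^{-1}$ is single valued on $H$. Indeed, pairing $h(x)-h(y)+\rho(u-v)=0$ with $\eta(x,y)$ gives $x=y$.

**Definition 2.2.** Let $A$ be a nonnegative $m\times m$ matrix, with spectral radius $\operatorname{spr}A$. A mapping $T:X\to X$ is *$A$-Lipschitz* if

$$
|Tx-Ty|\le A|x-y|,\qquad x,y\in X.\tag{2.1}
$$

We call $A$ *cyclic* if its nonzero off-diagonal entries are exactly the $A_{i,i+1}$, with indices modulo $m$. Every irreducible $2\times2$ matrix is cyclic.

**Remark 2.3.** Let $A$ be irreducible with $\operatorname{spr}A=1$. By the Perron–Frobenius theorem, $Az=z$ for some $z>0$. Dividing the norm of $H_i$ by $z_i$ replaces $A_{ij}$ in (2.1) by $A_{ij}z_j/z_i$. This *normalized matrix* is stochastic and has the same diagonal and the same zero entries as $A$.

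**Lemma 2.4** (see [17]). *Let nonnegative sequences satisfy $t_{n+1}\le(1-\lambda_n)t_n+\lambda_nb_n+\gamma_n$, where $\lambda_n\le1$, $\sum\lambda_n=\infty$, $b_n\to0$, and $\sum\gamma_n<\infty$. Then $t_n\to0$.*

**Lemma 2.5** (Browder, Göhde, Kirk, Opial; see [18]). *Let $T$ be a nonexpansive self-mapping of a Hilbert space.*

1. *If $T$ has bounded range, then it has a fixed point.*
2. *If $Tx^n-x^n\to0$, then every weak sequential cluster point of $\{x^n\}$ is a fixed point.*
3. *If $Tx^n-x^n\to0$, $T$ has a fixed point, and $\|x^n-x^*\|$ converges for every fixed point $x^*$, then $\{x^n\}$ converges weakly to a fixed point.*

## 3. The Properties of Mann Iterations with a Critical Lipschitz Matrix

Throughout this section, $A$ is irreducible and stochastic, and $T$ is $A$-Lipschitz. Let $w>0$ be the row vector with $wA=w$ and $w\mathbf 1=1$. The range of $A-I$ is $\{y:wy=0\}$. Hence there is a constant $\Gamma=\Gamma(A)$ such that

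$$
wy=0\quad\Longrightarrow\quad y=Au-u\ \text{ for some }u\text{ with }\|u\|_\infty\le\Gamma\,w|y|.\tag{3.1}
$$

Given step sizes $s_i^n\in[0,1]$, put $S_n=\operatorname{diag}(s_1^n,\dots,s_m^n)$ and

$$
\Phi_nx=(I-S_n)x+S_nTx,\qquad P_n=I-S_n+S_nA,\qquad Q_n=I-S_n+AS_n.
$$

Both matrices are nonnegative, and

$$
P_n\mathbf 1=\mathbf 1,\qquad wQ_n=w,\qquad (A-I)P_n=Q_n(A-I).\tag{3.2}
$$

Starting from $\mu^0=\mathbf 1$ and $v^0=0$, define

$$
\mu^{n+1}=Q_n\mu^n,\qquad v^{n+1}=P_nv^n+S_n(I-S_n)(\mu^n)^2,\qquad W_n=\max_{l\le n}\|v^l\|_\infty.\tag{3.3}
$$

Then $\mu^n\ge0$ and $w\mu^n=1$. The numbers $W_n$ depend only on $A$ and the step sizes. If $S_n=\sigma_nI$, then $\mu^n=\mathbf 1$ and $W_n=\sum_{l<n}\sigma_l(1-\sigma_l)$.

We measure residuals by $r(x)=|Tx-x|$ and $R(x)=w\,r(x)$.

**Lemma 3.1.** *For $x,y\in X$ and every fixed point $x^*$ of $T$,*

(i) $|\Phi_nx-\Phi_ny|\le P_n|x-y|$;

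(ii) $r(\Phi_nx)\le Q_nr(x)$, *and hence* $R(\Phi_nx)\le R(x)$;

(iii) $|\Phi_nx-x^*|^2\le P_n|x-x^*|^2-S_n(I-S_n)r(x)^2$.

*Proof.* Part (i) follows from (2.1) and the triangle inequality. For (ii), write

$$
T\Phi_nx-\Phi_nx=(T\Phi_nx-Tx)+(I-S_n)(Tx-x)
$$

and use $|\Phi_nx-x|=S_nr(x)$. For (iii), the Hilbert space identity for a convex combination gives

$$
|\Phi_nx-x^*|^2=(I-S_n)|x-x^*|^2+S_n|Tx-x^*|^2-S_n(I-S_n)r(x)^2,
$$

and $|Tx-x^*|^2\le(A|x-x^*|)^2\le A|x-x^*|^2$ by Jensen's inequality. □

The individual residuals need not decrease, and the weights that make (iii) telescope vary with time and may be arbitrarily small. The next theorem deals with both difficulties.

**Theorem 3.2.** *Let $Tx^*=x^*$ and let $x^{l+1}=\Phi_lx^l$ for $l\ge k$. Then*

$$
R(x^n)\sqrt{W_n-W_k}\le(1+8\Gamma)\|x^k-x^*\|_\infty,\qquad n\ge k.\tag{3.4}
$$

*Proof.* Put $D=\|x^k-x^*\|_\infty$, $r^l=r(x^l)$, and $R_l=R(x^l)$. The sequence $\{R_l\}$ is nonincreasing and $R_k\le2D$. We may assume that $W_n>W_k$. After decreasing $n$ to an index where the maximum in (3.3) is attained, we may also assume that $W_n=v_i^n$ for some $i$.

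Let $\pi^n$ be the $i$th unit row vector, and put $\pi^l=\pi^{l+1}P_l$ for $l<n$. These are probability vectors. For a sequence $g=(g^l)_{k\le l<n}$ in $\mathbb R^m$, define the seminorm

$$
[g]=\Big(\sum_{l=k}^{n-1}\pi^{l+1}S_l(I-S_l)(g^l)^2\Big)^{1/2}.
$$

Multiply the recursion for $v^{l+1}$ and Lemma 3.1(iii) by $\pi^{l+1}$, and sum over $l$. This gives

$$
[\mu]^2=\pi^nv^n-\pi^kv^k\ge W_n-W_k,\qquad [r]\le D.\tag{3.5}
$$

Next let $wf=0$ and $k\le j<n$. Define the sequence $g=g(j,f)$ by $g^l=0$ for $l<j$, $g^j=f$, and $g^{l+1}=Q_lg^l$ for $l\ge j$. We claim that

$$
[g(j,f)]\le\Gamma\,w|f|.\tag{3.6}
$$

Choose $u^j$ with $Au^j-u^j=f$ as in (3.1), and put $u^{l+1}=P_lu^l$. By (3.2), $g^l=Au^l-u^l$ for $l\ge j$. Now $\{u^l\}$ is the Mann iteration for the $A$-Lipschitz mapping $u\mapsto Au$ on $\mathbb R^m$, which fixes $0$. Summing Lemma 3.1(iii) for this mapping, with the same weights, gives $[g]\le\|u^j\|_\infty$. This proves (3.6).

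We apply the claim to the deviation $y^l=r^l-R_l\mu^l$, which satisfies $wy^l=0$. Put $f^k=y^k$ and

$$
f^{l+1}=y^{l+1}-Q_ly^l=(R_l-R_{l+1})\mu^{l+1}-(Q_lr^l-r^{l+1}).
$$

By Lemma 3.1(ii), the right side is a difference of two nonnegative vectors. The product of $w$ with each of them is $R_l-R_{l+1}$. Therefore $wf^j=0$ for every $j$, and

$$
\sum_{j=k}^{n-1}w|f^j|\le2R_k+2\sum_{l=k}^{n-2}(R_l-R_{l+1})\le4R_k\le8D.
$$

Since $y=\sum_{j=k}^{n-1}g(j,f^j)$, the triangle inequality and (3.6) give $[y]\le8\Gamma D$. Finally, $0\le R_n\mu^l\le R_l\mu^l=r^l-y^l$, so

$$
R_n[\mu]\le[r]+[y]\le(1+8\Gamma)D.
$$

Together with (3.5), this proves (3.4). □

**Theorem 3.3.** *Suppose that $W_n\to\infty$, and let $x^{n+1}=\Phi_nx^n+e^n$ with $\sum\|e^n\|_\infty<\infty$. Then $T$ has a fixed point if and only if $\{x^n\}$ is bounded. In that case $R(x^n)\to0$ and $\{x^n\}$ converges weakly to a fixed point.*

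*Proof.* By Jensen's inequality and $wA=w$, the mapping $T$ is nonexpansive for the Hilbert norm $(w|x|^2)^{1/2}$. We use Lemma 2.5 with this norm.

Let $x^*$ be a fixed point and put $D_n=\|x^n-x^*\|_\infty$. Lemma 3.1(i) gives $D_{n+1}\le D_n+\|e^n\|_\infty$. Thus $\{D_n\}$ converges and $\{x^n\}$ is bounded.

Fix $k$, and let $\{\tilde x^n\}_{n\ge k}$ be the error-free iteration with $\tilde x^k=x^k$. By Lemma 3.1(i), $\|x^n-\tilde x^n\|_\infty\le\sum_{l\ge k}\|e^l\|_\infty$. By Theorem 3.2, $R(\tilde x^n)\to0$. Since $R$ is $2$-Lipschitz for $\|\cdot\|_\infty$,

$$
\limsup_n R(x^n)\le2\sum_{l\ge k}\|e^l\|_\infty.
$$

Letting $k\to\infty$ gives $R(x^n)\to0$.

The vectors $d^n=|x^n-x^*|$ satisfy $d^n\le Ad^n+r(x^n)$, so each cluster point $d$ satisfies $d\le Ad$. Since $w(Ad-d)=0$ and $w>0$, we have $Ad=d$. By irreducibility, $d=(\lim D_n)\mathbf 1$. Thus $\{d^n\}$ converges for every fixed point $x^*$, and Lemma 2.5(3) gives weak convergence.

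Conversely, let $\{x^n\}$ be bounded. Compose each $T_i$ with the metric projection onto a closed ball containing all the points $T_ix^n$. The resulting mapping is $A$-Lipschitz, agrees with $T$ at every $x^n$, and has a fixed point by Lemma 2.5(1). The first part of the proof therefore gives $Tx^n-x^n\to0$. By Lemma 2.5(2), $T$ has a fixed point. □

For the converse we write $K_i=A_{ii}$ and assume that

$$
\text{for each }i,\quad\text{either }K_i=0\ \text{ or }\ \bar s_i:=\sup_ns_i^n<1.\tag{3.7}
$$

Planar rotations are the usual test mappings for a single step size sequence; see, for example, [14]. We place one on each link of the cycle.

**Theorem 3.4.** *Let $A$ be cyclic and let (3.7) hold. There is $c>0$, depending only on $A$ and the bounds in (3.7), with the following property. For every $W\ge0$ there is a linear $A$-Lipschitz mapping on $(\mathbb R^2)^m$, with unique fixed point $0$, and an error-free iteration with $\|x^0\|_\infty=1$ such that*

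$$
R(x^n)\ge c\,(1+W)^{-1/2}\qquad\text{whenever }W_n\le W.
$$

*Proof.* Put $c_i=1-K_i>0$ and $Z=\sum_ic_i^{-1}$. Then $A_{i,i+1}=c_i$ and $w_i=1/(Zc_i)$. By (3.7), there is $B\ge1$ such that

$$
(1-c_is_i^n)/c_i\le B(1-s_i^n)\qquad\text{for all }i,n.
$$

Identify $\mathbb R^2$ with $\mathbb C$, and set

$$
\theta=\frac1{m\sqrt{B(1+W)}},\qquad\omega=e^{\sqrt{-1}\,\theta},\qquad T_ix=K_ix_i+c_i\omega x_{i+1},\qquad x^0=\mathbf 1.
$$

This mapping is $A$-Lipschitz, and

$$
\sum_{j=0}^{m-1}\omega^j\,\frac{T_{i+j}x-x_{i+j}}{c_{i+j}}=(\omega^m-1)x_i.
$$

Since $0<m\theta\le1$, it follows that

$$
Z\,R(x)\ge\frac{2m\theta}{\pi}\|x\|_\infty.\tag{3.8}
$$

In particular, $0$ is the only fixed point.

We have $r(x^0)\le\theta\mathbf 1$, so $r(x^n)\le\theta\mu^n$ by Lemma 3.1(ii). With $a=c_is_i^n$, the iteration reads $x_i^{n+1}=(1-a)x_i^n+a\omega x_{i+1}^n$. Hence

$$
\|x_i^{n+1}\|^2=(1-a)\|x_i^n\|^2+a\|x_{i+1}^n\|^2-\frac{a(1-a)}{c_i^2}\,r_i(x^n)^2.
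$$

By the choice of $B$,

$$
|x^{n+1}|^2\ge P_n|x^n|^2-B\theta^2S_n(I-S_n)(\mu^n)^2.
$$

Induction gives $|x^n|^2\ge\mathbf 1-B\theta^2v^n$. If $W_n\le W$, every component on the right is at least $1-m^{-2}\ge3/4$. Now (3.8) gives the assertion with $c=1/(2Z\sqrt B)$. □

For $m=2$, the growth of $W_n$ is described by a single series. Write $\sigma_n=s_1^n$, $\delta_n=s_2^n$, $\alpha_n=(1-K_1)\sigma_n$, and $\beta_n=(1-K_2)\delta_n$. The function $G_n(t)=(1-\alpha_n)t+\beta_n(1-t)$ maps $[0,1]$ into itself. Let $\varphi_n,\psi_n\in[0,1]$ satisfy

$$
\varphi_0=\frac{1-K_2}{2-K_1-K_2},\qquad\varphi_{n+1}=G_n(\varphi_n),\qquad\psi_n=G_n(\psi_{n+1}).\tag{3.9}
$$

To obtain such a sequence $\{\psi_n\}$, solve backwards from later and later times and take a diagonal limit. Any solution may be used below. If the step sizes are bounded away from one and $\sum(\sigma_n+\delta_n)=\infty$, the solution is unique and equals

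$$
\psi_n=\sum_{k\ge n}\beta_k\prod_{j=n}^{k-1}(1-\alpha_j-\beta_j).
$$

Let $\Sigma_n$ be the sum of the first $n$ terms of the series (1.3).

**Theorem 3.5.** *For $m=2$ there is $C=C(K_1,K_2)$ such that $\Sigma_n\le W_n\le C(1+\Sigma_n)$ for all $n$.*

*Proof.* Put $c_i=1-K_i$. Since $w_1c_1=w_2c_2$, the recursion for $\mu^n$ gives $w_1\mu_1^n=\varphi_n$ and $w_2\mu_2^n=1-\varphi_n$. The vectors $\pi^n=(\psi_n,1-\psi_n)$ satisfy $\pi^n=\pi^{n+1}P_n$. Summing as in (3.5), we get

$$
\Sigma_n\le\pi^nv^n\le\Sigma_n/\min_iw_i^2.
$$

Since $\Sigma_n$ is nondecreasing, it remains to bound $\Delta_n=|v_1^n-v_2^n|$. Put

$$
\lambda_n=1-|1-\alpha_n-\beta_n|=\min\{\alpha_n+\beta_n,\,2-\alpha_n-\beta_n\}.
$$

Then $\lambda_n\ge\alpha_n(1-\alpha_n)\ge c_1\sigma_n(1-\sigma_n)$, and likewise $\lambda_n\ge c_2\delta_n(1-\delta_n)$. Subtracting the two components of the recursion for $v^n$ and using $\mu_i^n\le1/w_i$, we obtain

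$$
\Delta_{n+1}\le(1-\lambda_n)\Delta_n+\lambda_n\max_i(c_iw_i^2)^{-1}.
$$

Hence $\Delta_n\le\max_i(c_iw_i^2)^{-1}$ for all $n$. □

For any $m$, there is a simple estimate when one component is the slowest on average.

**Theorem 3.6.** *Let $\bar s_1=\sup_ns_1^n<1$. Suppose that there are $\tau,\tau'>0$ such that every finite interval $J$ of indices with $\sum_{l\in J}s_1^l\ge\tau$ satisfies $\sum_{l\in J}s_j^l\ge\tau'$ for all $j$. Then there are $c,C>0$ such that*

$$
W_n\ge c\sum_{l<n}s_1^l-C\qquad\text{for all }n.
$$

*Proof.* Fix $n$ and a probability vector $\pi^n$, and put $\pi^l=\pi^{l+1}P_l$ for $l<n$. The row vectors $\nu^l=(w_i\mu_i^l)_i$ satisfy $\nu^{l+1}=\nu^l(I-S_l+S_l\hat A)$, where $\hat A_{ij}=w_jA_{ji}/w_i$ is irreducible and stochastic.

Thus $\nu^l$, with time increasing, and $\pi^l$, with time decreasing, are the laws of Markov chains of the following kind. At time $l$, each state $j$ tosses an independent coin with success probability $s_j^l$. If the coin of the occupied state succeeds, the chain makes one move according to $\hat A$ or $A$, respectively. The sequence of moves is independent of the coins.

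Run either chain from any state through $m-1$ consecutive intervals, on each of which $\sum s_1^l\in[\tau,\tau+1]$. Consider three independent events.

- The first moves follow a fixed shortest path to state $1$. This has probability bounded below in terms of $A$.
- Every coin $j\ne1$ succeeds in every interval. This has probability at least $(1-e^{-\tau'})^{m^2}$.
- Coin $1$ never succeeds. This has probability at least $e^{-m(\tau+1)/(1-\bar s_1)}$.

If all three occur, the chain reaches state $1$ and stays there. It therefore ends in state $1$ with probability at least a fixed $\varepsilon>0$.

Consequently, $\mu_1^l\ge\nu_1^l\ge\varepsilon$ and $\pi_1^{l+1}\ge\varepsilon$ whenever both $\sum_{j<l}s_1^j$ and $\sum_{l<j<n}s_1^j$ are at least $m(\tau+1)$. It follows that

$$
W_n\ge\pi^nv^n\ge\sum_{l<n}\pi_1^{l+1}s_1^l(1-s_1^l)(\mu_1^l)^2\ge\varepsilon^3(1-\bar s_1)\Big(\sum_{l<n}s_1^l-2m(\tau+1)-2\Big).\qquad\square
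$$

The interval condition holds, for instance, if $s_1^n\le C's_j^n$ for all $j,n$ and some constant $C'$. It also holds if the gaps between updates of each component are bounded and the nonzero step sizes are bounded away from zero. The next example shows what can happen when no component is the slowest.

**Example 3.7.** Let $m=2$ and $K_1=K_2=0$. Divide the indices into consecutive phases of lengths $\ell_1,\ell_2,\ldots\ge1$. Take $(\sigma_n,\delta_n)=(1/2,0)$ in odd phases and $(0,1/2)$ in even phases. Then $G_n(t)=t/2$ and $G_n(t)=(1+t)/2$, respectively.

On an odd phase $[p,q)$ of length $\ell$,

$$
\varphi_n=2^{-(n-p)}\varphi_p,\qquad\psi_{n+1}=2^{-(q-n-1)}\psi_q,\qquad\varphi_p,\psi_q\ge1/2.
$$

This phase contributes $\varphi_p^2\psi_q2^{-\ell}(1-2^{-\ell})$ to (1.3), a number between $2^{-\ell}/16$ and $2^{-\ell}$. Even phases are symmetric. Therefore

$$
W_n\to\infty\quad\Longleftrightarrow\quad\sum_k2^{-\ell_k}=\infty.
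$$

For $\ell_k=\lceil b\log_2(k+1)\rceil$ with $b>0$, this holds exactly when $b\le1$. Yet for every choice of phases, both $\sum\sigma_n(1-\sigma_n)$ and $\sum\delta_n(1-\delta_n)$ diverge, and $\min\{\sigma_n,\delta_n\}=0$.

Now let $\sum_k2^{-\ell_k}<\infty$, and take the iteration constructed in Theorem 3.4 with $W=\sup_nW_n$. At the end $q$ of an odd phase of length $\ell_k$, it satisfies $r_1(x^q)\le\theta\mu_1^q\le2\theta\,2^{-\ell_k}$. Change each such $\sigma_q$ from $0$ to $1/2$. The same sequence is then an iteration with summable errors for the new step sizes, and its residual does not tend to zero. By Theorem 3.3, the new sequence $\{W_n\}$ is bounded, although now $\sum\min\{\sigma_n,\delta_n\}=\infty$.

## 4. A System of Nonlinear Variational Inclusions

For $1\le i\le m$, let $F_i,h_i:H_i\to H_i$, $\eta_i:H_i\times H_i\to H_i$, $N_i:X\to H_i$, $M_i:H_i\to2^{H_i}$, and $p_i\in H_i$. Assume that $h_i$ is $\eta_i$-monotone, that $M_i$ is $H_{h_i,\eta_i}$-monotone, and that one of the two is strictly $\eta_i$-monotone. We seek $x\in X$ such that

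$$
p_i\in N_i(x)+M_i(F_i(x_i)),\qquad1\le i\le m.\tag{4.1}
$$

The system of [1] has $m=2$, $F_i=f_i-g_i$, and coupling terms of the form $N_i(a_i(x_1),b_i(x_2))$. For fixed $\rho_i>0$, define the *resolvent mapping* $T$ by

$$
T_ix=x_i-F_i(x_i)+J^{h_i,\eta_i}_{M_i,\rho_i}\big(h_i(F_i(x_i))+\rho_ip_i-\rho_iN_i(x)\big).\tag{4.2}
$$

**Lemma 4.1.** *The solutions of (4.1) are the fixed points of $T$. Moreover, every mapping $X\to X$ is the resolvent mapping of some system (4.1).*

*Proof.* As in [1, Lemma 4.1], the equation $T_ix=x_i$ means that

$$
h_i(F_i(x_i))+\rho_ip_i-\rho_iN_i(x)\in(h_i+\rho_iM_i)(F_i(x_i)),
$$

which is the $i$th inclusion. To realize a given mapping $T$, take $h_i=F_i=M_i=I$, $\eta_i(x,y)=x-y$, $\rho_i=1$, $p_i=0$, and $N_i(x)=x_i-2T_ix$. □

For $m=2$, the following scheme is Algorithm 4.2 of [1], with the step sizes $0$ and $1$ also allowed.

**Algorithm 4.2** (Mann iteration with independent step sizes and errors). Given $x^0\in X$, compute

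$$
x_i^{n+1}=(1-s_i^n)x_i^n+s_i^nT_ix^n+e_i^n,\qquad1\le i\le m,\ n\ge0,\tag{4.3}
$$

where $s_i^n\in[0,1]$ and $\sum_n\|e^n\|_\infty<\infty$.

A system is *of class $A$* if its resolvent mapping is $A$-Lipschitz. The step sizes are *admissible for $A$* if (4.3) converges weakly to a solution for every solvable system of class $A$, in any Hilbert spaces, from any starting point, and with any summable errors.

Let $\mathcal E_n$ be the supremum of $\|Tx^n-x^n\|_\infty$ over all systems of class $A$ and all error-free iterations with $\|x^0-x^*\|_\infty\le1$ for some solution $x^*$.

**Theorem 4.3.** *Let $A$ be a nonnegative $m\times m$ matrix.*

(a) *If $\operatorname{spr}A<1$, every system of class $A$ has a unique solution. Algorithm 4.2 converges strongly to it if $\sum_ns_i^n=\infty$ for each $i$. When all $s_i^n<1$, this condition is necessary for admissibility.*

(b) *Let $A$ be irreducible with $\operatorname{spr}A=1$, and compute $W_n$ from the normalized matrix. Then*

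$$
\mathcal E_n\le C(1+W_n)^{-1/2},
$$

*where $C$ depends only on $A$. If $W_n\to\infty$, then the step sizes are admissible, and a system of class $A$ is solvable exactly when the sequence (4.3) is bounded.*

(c) *In the setting of* (b), *suppose that $A$ is cyclic and (3.7) holds. Then $W_n\to\infty$ is necessary for admissibility, and*

$$
\mathcal E_n\ge c(1+W_n)^{-1/2},
$$

*where $c>0$ depends only on $A$ and the bounds in (3.7).*

(d) *If $A$ is irreducible and $\operatorname{spr}A>1$, no step sizes in $[0,1]$ are admissible.*

*Proof.* (a) The vector $z=(I-A)^{-1}\mathbf 1$ is positive, and $Az=z-\mathbf 1\le qz$ for some $q\in[0,1)$. After dividing the norm of $H_i$ by $z_i$, the mapping $T$ is a $q$-contraction for $\|\cdot\|_\infty$. Let $x^*$ be its fixed point and put $D_n=\|x^n-x^*\|_\infty$. Then

$$
\|x_i^{n+1}-x_i^*\|\le(1-s_i^n)\|x_i^n-x_i^*\|+s_i^nqD_n+\|e^n\|_\infty.
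$$

In particular, $D_{n+1}\le D_n+\|e^n\|_\infty$, so $D_n$ has a limit $D$. Apply Lemma 2.4 to the positive part of $\|x_i^n-x_i^*\|-qD$, with $b_n=q|D_n-D|$. This gives $D\le qD$, and hence $D=0$. For necessity, realize $T=0$ by Lemma 4.1. Without errors, $x_i^n=\prod_{l<n}(1-s_i^l)x_i^0$, and the product has a positive limit if $\sum_ls_i^l<\infty$.

(b) Normalization changes the norms only by factors depending on $A$, and $\min_iw_i\,\|Tx-x\|_\infty\le R(x)\le\|Tx-x\|_\infty$. Theorem 3.2 with $k=0$, together with $R(x^n)\le2\|x^0-x^*\|_\infty$, gives

$$
R(x^n)^2(1+W_n)\le\big(4+(1+8\Gamma)^2\big)\|x^0-x^*\|_\infty^2.
$$

This proves the estimate. The other assertions follow from Theorem 3.3 and Lemma 4.1.

(c) By Lemma 4.1, the mappings of Theorem 3.4 come from solvable systems. They are linear, so their starting points can be rescaled when the normalization is undone. Taking $W=W_n$ gives the lower estimate. If $\{W_n\}$ is bounded, taking $W=\sup_nW_n$ gives one finite-dimensional system whose residuals stay away from zero. Its iterates cannot converge weakly to a solution.

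(d) Let $z$ and $w$ be positive right and left Perron vectors of $A$. Take $T=A$ on $\mathbb R^m$, which fixes $0$, and run (4.3) from $x^0=z$ without errors. The matrices $P_n=I-S_n+S_nA$ are nonnegative and satisfy $P_nz\ge z$. Hence $x^n\ge z$, and

$$
w(Tx^n-x^n)\ge(\operatorname{spr}A-1)\,wz>0\qquad\text{for all }n.
$$

Thus the iterates do not converge to a solution. □

For two inclusions this gives the following classification.

**Theorem 4.4.** *Let $K_1,K_2\in[0,1)$ and $V_1,V_2>0$, and consider the systems of two inclusions whose resolvent mappings satisfy (1.1). Let $\sigma_n,\delta_n\in[0,\bar s]$ for some $\bar s<1$. These step sizes are admissible if and only if one of the following holds:*

(i) $V_1V_2<(1-K_1)(1-K_2)$ *and* $\sum\sigma_n=\sum\delta_n=\infty$;

(ii) $V_1V_2=(1-K_1)(1-K_2)$ *and (1.3) holds.*

*In case* (i), *there is a unique solution and the convergence is strong. In case* (ii), *a solution exists exactly when the iterates are bounded. Whenever $V_1V_2=(1-K_1)(1-K_2)$,*

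$$
\frac{c}{\sqrt{1+\Sigma_n}}\le\mathcal E_n\le\frac{C}{\sqrt{1+\Sigma_n}},\qquad n\ge0,\tag{4.4}
$$

*where $c,C>0$ depend only on $K_1,K_2,V_1,V_2$, and $\bar s$. The sufficiency of* (i) *and* (ii) *and the upper estimate hold for all step sizes in $[0,1]$.*

*Proof.* The matrix $A=\begin{pmatrix}K_1&V_1\\V_2&K_2\end{pmatrix}$ is cyclic. Its spectral radius is the root $t>\max\{K_1,K_2\}$ of $(t-K_1)(t-K_2)=V_1V_2$. Therefore $\operatorname{spr}A-1$ has the sign of $V_1V_2-(1-K_1)(1-K_2)$. The assertions now follow from Theorems 4.3 and 3.5. □

**Remark 4.5.** The computation (4.14) in [1] derives (1.1) from the Lipschitz and monotonicity hypotheses of that paper. We read those hypotheses as that computation uses them: $K_i$ contains the factor $\rho_i^2$ omitted in [1, (4.8)], and $N_2$ is strongly monotone in its second argument. Since (1.2) implies that both step size sums diverge, [1, Theorem 4.4] is contained in Theorem 4.3(a).

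Parts (a) and (d) of Theorem 4.3 follow classical arguments for asynchronous iterations [6, 19] and are included to complete the classification. Our contribution is the critical case, namely parts (b) and (c), the criterion (1.3), and the estimate (4.4). We do not claim that $W_n\to\infty$ is necessary for noncyclic matrices or when (3.7) fails.

**Remark 4.6.** The critical class with $K_i=0$ and $V_i=1$ contains every system

$$
0\in x-U_1y+M_1(x),\qquad0\in y-U_2x+M_2(y),
$$

with $U_i$ nonexpansive and $M_i$ maximal monotone. Indeed, for $h_i=I$ and $\rho_i=1$, its resolvent mapping is $\big((I+M_1)^{-1}U_1y,\ (I+M_2)^{-1}U_2x\big)$. The rotations of Theorem 3.4 have this form, so (1.3) is the exact condition for these systems for all step sizes in $[0,1]$.

Taking $U_i=I$ and normal cones for $M_i$ gives the problem of finding a nearest pair of points in two closed convex sets. Thus neither existence nor uniqueness is automatic in the critical case. Weak convergence cannot be replaced by strong convergence either. For $M_i=0$, $U_1=U_2$, equal starting components, and $\sigma_n=\delta_n=1/2$, the error-free algorithm is the Krasnoselskii iteration, which need not converge in norm [20].
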